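# Short Proofs for Minimum Cost Walks in Dynamic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we revisit the minimum cost walk problem of Ahuja, Orlin, Pallottino and Scutellà. Arcs have non-negative integer travel times that vary with time. A walk pays α per unit of minimum possible travel time and β per unit of excess time. We give short proofs of the two halves of their main result. (i) For interval-encoded travel times and fixed integers α ≥ 0 and β ≥ 1, the problem is NP-hard, and it remains so in FIFO networks when α ≠ β. (ii) For α, β > 0, the problem can be solved in O(β(n−1)me\*/min(α, β)) time. Here the network has n nodes, m arcs and no zero-time cycle, e\* ≥ 1 is the largest excess time of an arc, and arc data are available in constant time. The proof of (ii) rests on a single inequality and needs no reduced travel times, reduced costs or case analysis.

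## 1. Introduction

Let G = (N, A) be a directed network with n ≥ 2 nodes and m arcs, in which every node is reachable from a *source node* s. A *walk* may repeat nodes and arcs, whereas a *path* repeats no node. A traveler who enters arc (i, j) at an integer time t ≥ 0 reaches j at time t + d_ij(t), where d_ij(t) is a non-negative integer. Walks from s start at time 0 and never wait at a node. The network is *FIFO* if t + d_ij(t) is nondecreasing in t for every arc. A *zero-time cycle* is a directed cycle whose arcs all have travel time 0 at some common time t.

Write d\*_ij = min_t d_ij(t). The *excess time* of arc (i, j) at time t is e_ij(t) = d_ij(t) − d\*_ij, and e\* is its maximum over all arcs and times. Given weights α, β ≥ 0, the arc costs c_ij(t) = αd\*_ij + βe_ij(t). Let d(W), d\*(W), e(W) and c(W) be the sums of these quantities along a walk W, each arc being evaluated when W enters it. Thus

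$$d(W)=d^*(W)+e(W),\qquad c(W)=\alpha\, d^*(W)+\beta\, e(W). \tag{1}$$

**Minimum Cost Walk Problem:** For each node k, find a walk W from s to k that minimizes c(W).

The case α = β > 0 is the *minimum time walk problem*. It is polynomially solvable in FIFO networks (Kaufman and Smith [7]) and NP-hard in general (Orda and Rom [10]; Zeitz [12] gives a simple proof). The case α = 0, β = 1 is the *minimum excess time walk problem*.

Ahuja, Orlin, Pallottino and Scutellà [2] showed that the minimum cost walk problem is NP-hard (their Theorems 1 and 2). They also gave an algorithm whose running time depends on e\* and not on the travel times themselves (their Theorem 3). We take this running time bound to be their main theorem, and we know of no other proof of it. Batz and Sanders [3] and Kleff et al. [8] prove hardness for related objectives. Kluge, Brokate and Reif [9] give pruning criteria for cheapest paths that are required to stay close to fastest paths.

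This paper contributes the following:

1. We prove the running time bound of [2] from one inequality (Section 4). The original proof replaces travel times and costs by reduced ones and shows that this preserves optimal walks. It then bounds the reduced travel time separately for α ≥ β and α < β, and expands the transformed network in time. We keep the original times and costs throughout. The comparison with a static shortest path and the resulting bound are ideas of [2], and our algorithm is theirs up to a relabeling of states. What is simpler is the proof.

2. We obtain both hardness theorems of [2] from a single short reduction, with no divisibility conditions or cases on the weights (Section 2).

3. We show, again without cases on the weights, that for α ≠ β the problem stays NP-hard when all travel times are nondecreasing, so that the network is FIFO (Section 3).

Section 4 does not depend on Sections 2 and 3. We do not revisit the application to traffic lights in [2].

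## 2. Complexity of the Minimum Cost and Minimum Excess Time Walk Problems

In this section and the next, travel times are given by an *interval encoding*, as in [2]. Each function d_ij is listed by its intervals of constancy and its values on them, with all numbers in binary. Our networks are acyclic, so the last interval may be cut off at a horizon with polynomially many digits.

We use pairs of parallel arcs for brevity. To avoid them, send one arc of each pair to a new node, and continue from there by an arc whose travel time is always 0. This changes no time or cost.

Both reductions start from the following NP-complete problem (Garey and Johnson [5], problem SP13).

**Subset Sum Problem.** Given positive integers a_1, …, a_r with sum S, and a positive integer b ≤ S, is b the sum of some of the a_i?

The network below is the one that [2] uses for α = 0, with a larger penalty on its last arc. Reductions of this kind are also used for minimum time walks in non-FIFO networks [12], and we claim no novelty for the device. The point is that it handles all weights at once.

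**Theorem 1.** *For all fixed integers α ≥ 0 and β ≥ 1, the minimum cost walk problem with interval encoding is NP-hard.*

**Proof.** Take nodes s = 0, 1, …, r+1. For 1 ≤ i ≤ r, join i−1 to i by two arcs with constant travel times a_i and 0. Give arc (r, r+1) travel time 0 at time b and αb + 1 at all other times.

The possible arrival times at node r are exactly the subset sums. A walk to r+1 that reaches r at time b costs αb. Any other walk to r+1 pays β(αb + 1) > αb on its last arc alone. So the minimum cost is at most αb if and only if b is a subset sum. ♦

**Observation 1:** *For α = 0, the network is FIFO, has only one time-dependent arc, and has e\* = 1. So the proof gives Theorem 1 of [2] together with these restrictions, as well as Theorem 2 of [2].*

## 3. Complexity of the Minimum Cost Walk Problem in FIFO Networks

For α > 0, the network above is not FIFO. A FIFO arc can easily penalize late arrivals, so we penalize early arrivals by making time plus cost constant. This is the familiar idea behind the hardness of constrained shortest paths (see [5], problem ND30). Our pairs of arcs adapt those of [2], which equalize cost alone.

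**Theorem 2.** *For all fixed integers α ≥ 0 and β ≥ 1 with α ≠ β, the minimum cost walk problem with interval encoding is NP-hard in FIFO networks. This holds even if every travel time function is nondecreasing and changes value at most once.*

**Proof.** Take nodes s, 0, 1, …, r+1, and an arc (s, 0) with constant travel time 1. For 1 ≤ i ≤ r, join i−1 to i by two arcs:

- a *free* arc, with constant travel time (β+1)a_i;
- a *congested* arc, with travel time 0 at time 0 and (α+1)a_i afterwards.

Set D = 1 + (β+1)b + (α+1)(S−b) and K = (α+1)(1 + (β+1)S). Give arc (r, r+1) travel time 0 for t ≤ D and K for t > D.

Let U be a walk from s to r, and let z be the sum of the a_i for which U takes the free arc. No congested arc is entered at time 0, so d\*(U) = 1 + (β+1)z and e(U) = (α+1)(S−z). By (1),

$$c(U)+d(U)=K,\qquad d(U)-D=(\beta-\alpha)(z-b).$$

Now extend U to r+1. If d(U) > D, the last arc alone costs βK > K − D. Otherwise the last arc costs nothing, and the total cost is K − d(U) ≥ K − D. Hence the cost is at most K − D exactly when d(U) = D. Since α ≠ β, this happens exactly when z = b. ♦

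## 4. Solving the Minimum Cost Walk Problem in Pseudo-Polynomial Time

In this section α, β > 0, and the network need not be FIFO. Arithmetic operations take unit time, the numbers d\*_ij and e\* are known, and each d_ij(t) is available in constant time. We assume e\* ≥ 1, since for e\* = 0 the problem is the ordinary shortest path problem.

We use two textbook facts about non-negative arc lengths (Ahuja, Magnanti and Orlin [1], Chapter 4). Shortest paths from one node can be found in O(m + n²) time by Dijkstra's algorithm. In an acyclic network, they can be found in time linear in the number of nodes and arcs.

### Working with Time Windows

Let P(k) be a shortest path from s to k for the static lengths d\*, and let π(k) be its length. Put

$$\mu=\min(\alpha,\beta),\qquad p=\lfloor \beta(n-1)e^*/\mu\rfloor .$$

Every walk to k costs at least απ(k). Each time unit by which it falls behind the schedule π, at any node, adds at least μ to this lower bound. A cheap walk therefore never falls far behind.

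**Lemma 1.** *Let W be a walk from s to k with c(W) ≤ c(P(k)). If W is at node i at time t, then π(i) ≤ t ≤ π(i) + p.*

**Proof.** Let U be the part of W up to this visit. Then t = d\*(U) + e(U) and d\*(U) ≥ π(i), so t ≥ π(i). By the triangle inequality, the rest of W has d\*-length at least π(k) − π(i), so it costs at least α(π(k) − π(i)). Therefore

$$\mu\,\bigl(t-\pi(i)\bigr)\;\le\;\alpha\bigl(d^*(U)-\pi(i)\bigr)+\beta\,e(U)\;\le\;c(W)-\alpha\,\pi(k)\;\le\;\beta\,e(P(k)).$$

The path P(k) has at most n−1 arcs, so e(P(k)) ≤ (n−1)e\*. Since t − π(i) is an integer, it is at most p. ♦

### The Time Window Algorithm

**Step 1.** Compute π by Dijkstra's algorithm.

**Step 2.** Build a network H with a node i_t for each i ∈ N and each integer t with π(i) ≤ t ≤ π(i) + p. For each node i_t and each arc (i, j) ∈ A, let u = t + d_ij(t). If j_u is a node of H, add an arc (i_t, j_u) with cost c_ij(t).

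**Step 3.** Find shortest paths in H from s_0. For each k ∈ N, select a cheapest one ending at a copy of k. The walks are returned as predecessor pointers in H.

**Theorem 3.** *Let α, β > 0. In a network with non-negative integer travel times, no zero-time cycle and e\* ≥ 1, the algorithm solves the minimum cost walk problem in O(β(n−1)me\*/min(α, β)) time.*

**Proof.** Time never decreases along an arc of H, so a cycle in H would give a zero-time cycle in G. Thus H is acyclic.

Every path in H from s_0 describes a walk in G of the same cost. Conversely, by Lemma 1, H contains every walk from s to k that costs no more than P(k), including P(k) itself. Hence Step 3 finds a minimum cost walk to k.

The network H has n(p+1) nodes and at most m(p+1) arcs. Storing i_t in array position (i, t − π(i)), we build each arc in constant time. Since m ≥ n−1 and p ≥ n−1, all three steps take O(mp) time. ♦

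The proof has two further consequences.

**Observation 2:** *Theorem 3 extends to networks with zero-time cycles.* An arc on a cycle of H has travel time 0, so its minimum time, excess time and cost are all 0. All nodes of a strong component of H are therefore at the same distance from s_0. Contract the strong components in linear time (Tarjan [11]) before Step 3. To recover the walks, grow a search tree in each reached component from the node at which its shortest path enters.

**Observation 3:** *The quantity (n−1)e\* may be replaced by E = max_k e(P(k)) in the definition of p.* Lemma 1 uses (n−1)e\* only as an upper bound on E. Taking the paths P(k) from a shortest path tree, we can compute E in one traversal of that tree. With Fibonacci heaps in Step 1 (Fredman and Tarjan [4]), the running time becomes O(m + n log n + βmE/min(α, β)).

The use of static distances as lower bounds to discard states, here and in [2], is in the spirit of the A\* method of Hart, Nilsson and Raphael [6].
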